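# Fixed-Time Unknown Input Observers for Linear Time-Invariant Systems – Reduced Order, Noise Accuracy and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** An observer is constructed for an arbitrary linear time-invariant system whose unknown input obeys a known bound. It recovers the state modulo the weakly unobservable subspace in fixed time, without any observability, minimum phase or invertibility assumption. Its order $N^\star$ is given by a structural formula and never exceeds the order of the plant. One may either prescribe the convergence time or, for strongly detectable systems, make the remaining error decay exponentially. Under small measurement noise of unknown amplitude, the accuracy exponents are optimal for the states associated with infinite zeros and arbitrarily close to optimal for the other recovered states. For strongly detectable systems, $N^\star$ is the least order among exact observers that are definable in an o-minimal structure, meet a weak accuracy requirement and have a continuous settling time. For square systems, the last two requirements are not needed.

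## 1 Introduction

For linear observers, the existence and the order of unknown input observers are classical topics. Hautus [2] showed that such an observer exists exactly when the plant is strongly detectable and satisfies the observer matching condition. Luenberger's order reduction [3] then applies [4], so that $\nu=n-\operatorname{rank}[C\;D]+\operatorname{rank}D$ states suffice for a plant of order $n$.

Without the matching condition, output derivatives are needed. For bounded inputs, they can be obtained from Levant's differentiator [5]. Cascades of a Luenberger observer and sliding mode differentiators recover the strongly observable part of the state in finite time [6,7], but use more than $n$ states. Niederwieser et al. [8] reached order $n$ for strongly observable systems.

Tranninger, Niederwieser, Seeber and Horn [1] unified these designs by means of the special coordinate basis (SCB) [9,10] and Moreno's differentiator [11]. For bounded inputs, they obtain observers of order at most $n$. These converge asymptotically for strongly detectable plants and in fixed time for strongly observable ones. Measurement noise is left to future work in [1], and no lower bound on the order is given.

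Bi-homogeneous designs for strongly observable systems were developed further in [12], and full order fixed-time observers for observable systems are given in [13]. Lv, Li and Duan [14] achieve a prescribed convergence time with $2\nu$ states and a delay line, assuming strong observability and the matching condition. Recent work characterizes the functionals of the state that are determined by the output [15] and the least order of linear functional observers [16]. Seeber and Haimovich [17] determine the best accuracy of exact differentiators, viewed as causal operators with no restriction on memory. None of these works bounds the order of nonlinear exact observers from below.

The present paper strengthens the convergence theorems of [1], under the same bound on the input. Let $\mu$ be the number of infinite zeros of order at least two. Let $\chi\in\{0,1\}$ indicate whether subsystem (b) of the SCB has an unmeasured state, and put
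$$N^\star=\nu+\mu+\chi\le n .$$
Theorem 1 provides, for every plant, a time-invariant observer of order $N^\star$ whose noise-free error lies in the weakly unobservable subspace after a fixed time. No estimator can recover more in finite time. The theorem also bounds the recovered components of the error for all noise amplitudes, from the same time on.

Theorem 2 is the converse for strongly detectable plants. It covers nonlinear, discontinuous and time-varying observers that are definable in an o-minimal structure. Exactness and a weak accuracy requirement force at least $\nu+\mu$ states. If the settling time is also continuous, $N^\star$ states are needed. Both bounds are attained.

Section 2 states the problem, and Section 3 collects the tools. Section 4 derives a reduced form of the SCB, on which the design in Section 5 is based. Lower bounds are proved in Section 6. Sections 7 and 8 contain examples and open questions. Two technical lemmas are proved in the Appendix.

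**Notation:** The Euclidean norm is $|\cdot|$. The matrix $J_q$ is the $q\times q$ upper shift, and $b_q$ is the last unit vector of $\mathbb R^q$. For an integer $r\ge0$, let $[\rho]_r=\rho^r$ if $0\le\rho\le1$ and $[\rho]_r=\rho$ if $\rho\ge1$. In particular, $[\rho]_0=\max\{1,\rho\}$. Differential equations and inequalities hold almost everywhere.

## 2 Problem Statement

The plant $\Sigma$ is
$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Redundant inputs and outputs are removed, so that $[B^\top\,D^\top]$ and $[C\;D]$ have full row rank. Let $m_0=\operatorname{rank}D$.

An input is *admissible* if it is measurable and takes values in a known bounded set $U$ with nonempty interior. The measurement is $\tilde y=y+\eta$. The noise $\eta$ is measurable and has *level* $\varepsilon$ if $|\eta(t)|\le\varepsilon$ for all $t$. The level is not known to the observer.

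**Definition 1.** An *observer of order $N$* is a system
$$\dot z\in\Phi(t,z,\tilde y),\qquad \hat x=h(t,z,\tilde y),\qquad z\in\mathbb R^N, \tag{2}$$
that has a locally absolutely continuous solution on $[0,\infty)$ for every initial state and every measurable, locally bounded $\tilde y$.

This includes discontinuous equations in the sense of Filippov [18]. Statements on the error $e=x-\hat x$ refer to all solutions with admissible inputs, including solutions on bounded time intervals.

The task is to make as much of $e$ as possible vanish after a time that is independent of the initial states and the input, with $N$ as small as possible.

## 3 Preliminaries

### 3.1 The Special Coordinate Basis

In the following form of the SCB, subsystems (a) and (c) are merged into $x_{\rm v}=(x_{\rm a},x_{\rm c})$, and all output injections are collected.

**Proposition 1** ([10, Section 5.4], see also [1, Section 4]). *After nonsingular state, input and output transformations, $u=(u_0,u_{\rm d},u_{\rm c})$, $y=(y_0,y_{\rm d},y_{\rm b})$, and*
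$$\begin{aligned}
\dot x_{\rm v}&=A_{\rm v}x_{\rm v}+B_{\rm v}u_{\rm c}+H_{\rm v}y, & y_0&=C_0x+u_0,\\
\dot x_{\rm b}&=J_{\rm b}x_{\rm b}+H_{\rm b}y, & y_{{\rm b},i}&=x_{{\rm b},i,1},\\
\dot x_{\rm d}&=J_{\rm d}x_{\rm d}+B_{\rm d}(Fx+u_{\rm d})+H_{\rm d}y,\quad & y_{{\rm d},i}&=x_{{\rm d},i,1}.
\end{aligned}\tag{3}$$
*Here $y_0\in\mathbb R^{m_0}$, $J_{\rm b}=\operatorname{diag}(J_{l_1},\dots,J_{l_{p_{\rm b}}})$, $J_{\rm d}=\operatorname{diag}(J_{q_1},\dots,J_{q_{m_{\rm d}}})$ and $B_{\rm d}=\operatorname{diag}(b_{q_1},\dots,b_{q_{m_{\rm d}}})$, with $q_1\ge q_2\ge\cdots$. The weakly unobservable subspace is $\mathcal V^*=\{x_{\rm b}=0,\ x_{\rm d}=0\}$. The plant is strongly observable if and only if $x_{\rm v}$ is absent. It is strongly detectable if and only if $x_{\rm c}$ and $u_{\rm c}$ are absent and $A_{\rm v}$ is Hurwitz.*

These coordinates are used from now on, and $x_{{\rm d},i,j}$ denotes state $j$ of chain $i$. The structural numbers are
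$$\nu=n-m_{\rm d}-p_{\rm b},\qquad \mu=\#\{i:q_i\ge2\},\qquad \chi=\begin{cases}1&\text{if some }l_i\ge2,\\0&\text{otherwise.}\end{cases}$$
Since $\mu\le m_{\rm d}$ and $\chi\le p_{\rm b}$, one has $N^\star\le n$. For a strongly detectable plant, the matching condition means $\mu=0$.

### 3.2 Tame Observers

A lower bound on the order has to exclude encodings of several real numbers in one. An observer is called *tame* if the graphs of $\Phi$ and $h$ over every bounded box are definable in one o-minimal expansion of the real field.

For example, the structure $\mathbb R_{\rm an,exp}$ contains all maps built in finitely many steps from real powers, exponentials, logarithms, restricted analytic functions, case distinctions and implicit equations. It also contains their Filippov regularizations. In particular, the observers of [1] are tame.

The following standard facts hold for every finite $\varkappa\ge1$, see [19].

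* **(O1)** Sets described by first-order formulas in definable data are definable. Every definable set is a finite union of definable embedded $C^\varkappa$ manifolds. Definable maps do not increase dimension.
* **(O2)** A definable set-valued map with nonempty values has a definable selection.
* **(O3)** Let $Z$ be a definable $C^\varkappa$ manifold. A definable map on $Z_0\subset Z$ is $C^\varkappa$ on a definable set $Z_1\subset Z_0$ that is open in $Z$ and satisfies $\dim(Z_0\setminus Z_1)<\dim Z$.

### 3.3 Two Output Injections

The first injection is Levant's recursive differentiator [5], continued linearly for large arguments. Closely related injections appear in [11,20], and the inductive construction follows [5,21]. The particular robustness estimate needed here is proved in Appendix A.

**Lemma 1.** *Let $1\le q\le r$ be integers. There are a semialgebraic map $g$ from $\mathbb R$ to $\mathbb R^q$, a function $V:\mathbb R^q\to[0,\infty)$ and constants $a,c>0$ with the following properties.*

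*(a) The map $g$ is continuous, except that $g_q$ has a jump with $g_q(0)=[-1,1]$ if $r=q$. It agrees with a linear map for $|v|\ge1$.*

*(b) The function $V$ is continuous, and locally Lipschitz where it is positive. Moreover, $V(0)=0$ and $|\zeta_j|\le c\,[V(\zeta)]_{r-j+1}$.*

*(c) Along the solutions of*
$$\dot\zeta_j\in\zeta_{j+1}-g_j(\zeta_1+\eta)+d_j,\qquad j=1,\dots,q,\quad \zeta_{q+1}=0,$$
*one has $\dot V\le-a[V]_0$ whenever $V>0$, $|\eta|\le a[V]_r$ and $|d_j|\le a[V]_{r-j}$ for all $j$.*

The second injection coincides near the origin with *any given* stabilizing gain and removes large errors in fixed time. Its construction in Appendix B combines the implicit Lyapunov function idea of [13] with a parametric Lyapunov equation [22].

**Lemma 2.** *Let $(\mathcal A,\mathcal C)$ be observable, let $\mathcal A-K\mathcal C$ be Hurwitz, and let $\gamma>0$. There are constants $T_0,c_0,\delta_0>0$ and a continuous map $\ell^{\rm out}$, definable in $\mathbb R_{\rm an,exp}$ and equal to $Kv$ for $|v|\le1$, such that every solution of*
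$$\dot\zeta=\mathcal A\zeta-\ell^{\rm out}(\mathcal C\zeta+\eta)+d,\qquad |\eta|,|d|\le\delta,$$
*is bounded and satisfies, for $t\ge T_0$,*
$$|\zeta|\le c_0(1+\delta)^{1+\gamma},\qquad\text{and}\qquad |\mathcal C\zeta+\eta|\le1\ \text{ if }\delta\le\delta_0 .$$
*The same constants can be used for all matrices sufficiently close to $\mathcal A$.*

## 4 A Reduced Form of the Special Coordinate Basis

A *core system* has the state $(\xi_{\rm o},\xi_{\rm s})$, with $\xi_{\rm s}=(\xi_1,\dots,\xi_k)$, and the form
$$\begin{aligned}
\dot\xi_{\rm o}&=A_{\rm o}\xi_{\rm o}+E_{\rm o}\xi_{\rm s}+B_{\rm o}u+R_{\rm o}y,\\
\dot\xi_i&=J_{n_i}\xi_i+b_{n_i}\,(F_{\rm o}\xi_{\rm o}+F_{\rm s}\xi_{\rm s}+F_{\rm u}u)_i+R_iy,\qquad i=1,\dots,k,
\end{aligned}\tag{4}$$
where $A_{\rm o}$ is Hurwitz and $(A_{\rm o},F_{\rm o})$ is observable. Its outputs are $\xi_{1,1},\dots,\xi_{k,1}$. Chain $i$ is called *free* if row $i$ of $[F_{\rm o}\;F_{\rm s}\;F_{\rm u}]$ vanishes.

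Let $\mathcal A,\mathcal B,\mathcal C$ be the state, unknown input and output matrices of (4), with $y$ regarded as a known input. The pair $(\mathcal A,\mathcal C)$ is observable. Indeed, a zero output of the unforced system gives first $\xi_{\rm s}\equiv0$, then $F_{\rm o}\xi_{\rm o}\equiv0$, and hence $\xi_{\rm o}\equiv0$.

**Lemma 3.** *For every plant there is a linear function $\xi=(\xi_{\bar{\rm o}},\xi_{\rm o},\xi_{\rm s})\in\mathbb R^{N^\star}$ of $x$ with the following properties.*

*(a) The part $(\xi_{\rm o},\xi_{\rm s})$ obeys a core system with $k=\mu+\chi$, whose outputs are components of $y$. Moreover, $\dot\xi_{\bar{\rm o}}-A_{\bar{\rm o}}\xi_{\bar{\rm o}}$ is linear in $(\xi_{\rm o},\xi_{\rm s},u,y)$, for a matrix $A_{\bar{\rm o}}$ that is Hurwitz if $(A,C)$ is detectable.*

*(b) For $i\le\mu$, $\xi_i=x_{{\rm d},i}$. If $\chi=1$, chain $\mu+1$ is free and $x_{\rm b}$ is linear in $(\xi_{\mu+1},y_{\rm b})$. Altogether, $x=P\xi+Qy$ with constant matrices $P,Q$.*

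*(c) If $\Sigma$ is strongly detectable, then $(\xi_{\bar{\rm o}},\xi_{\rm o})$ is $x_{\rm v}$ in a suitable basis, with the equation $\dot x_{\rm v}=A_{\rm v}x_{\rm v}+H_{\rm v}y$.*

*Proof.* Chains of length one are measured and are omitted. For subsystem (d), this was already suggested in [1]. The other chains of subsystem (d) are kept.

If $\chi=1$, let $1,\dots,\iota$ index the chains of subsystem (b) with $l_i\ge2$. In the spirit of Heymann's lemma [23], they are joined into one. Its first entry is $x_{{\rm b},1,1}$, followed for $i=1,\dots,\iota$ by the $l_i-1$ entries
$$x_{{\rm b},i,2},\ \dots,\ x_{{\rm b},i,l_i-1},\ \ x_{{\rm b},i,l_i}+x_{{\rm b},i+1,1}, \tag{5}$$
where the last summand is omitted for $i=\iota$. Because $x_{{\rm b},i+1,1}$ is an output, the derivative of each entry equals the next entry up to a linear function of $y$. The derivative of the final entry is linear in $y$. This gives a free chain of length $\dim x_{\rm b}-p_{\rm b}+1$, which together with $y_{\rm b}$ determines $x_{\rm b}$.

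Let $F_{\rm v}$ and $C_{0\rm v}$ be the columns of $F$ and $C_0$ that belong to $x_{\rm v}$. Let $\mathcal N_0$ be the largest $A_{\rm v}$-invariant subspace in $\ker F_{\rm v}\cap\ker C_{0\rm v}$. Choose $G$ and $G_0$ such that
$$\tilde A_{\rm v}=A_{\rm v}-GF_{\rm v}-G_0C_{0\rm v}$$
is Hurwitz modulo $\mathcal N_0$. For a strongly detectable plant, take $G=0$ and $G_0=0$. The modes in $\mathcal N_0$ are unobservable modes of $(A,C)$, so $\tilde A_{\rm v}$ is Hurwitz if $(A,C)$ is detectable.

Put $\xi_{\rm v}=x_{\rm v}-GB_{\rm d}^\top x_{\rm d}$. Then
$$\dot\xi_{\rm v}=A_{\rm v}x_{\rm v}+B_{\rm v}u_{\rm c}+H_{\rm v}y-G(Fx+u_{\rm d}+B_{\rm d}^\top H_{\rm d}y)+G_0(y_0-C_0x-u_0),$$
since the last bracket is zero. As $x_{\rm b}$ and $x_{\rm d}$ are linear in $(\xi_{\rm s},y)$, the right-hand side is $\tilde A_{\rm v}\xi_{\rm v}$ plus a linear function of $(\xi_{\rm s},u,y)$.

Finally, let $\xi_{\rm v}=(\xi_{\bar{\rm o}},\xi_{\rm o})$ be the Kalman observability decomposition of $\tilde A_{\rm v}$ with respect to the first $\mu$ rows of $F_{\rm v}$. The unobservable subspace contains $\mathcal N_0$, so $A_{\rm o}$ is Hurwitz. The dimension of $\xi$ is $n-(m_{\rm d}-\mu)-p_{\rm b}+\chi=N^\star$. ∎

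## 5 Observer Design

Write the equations of Lemma 3 as $\dot\xi=\hat A\xi+\hat Bu+Ry$, and the core outputs as $\hat C\xi=Sy$. The proposed observer is
$$\dot z\in\hat Az+R\tilde y+\begin{bmatrix}0\\ \ell(S\tilde y-\hat Cz)\end{bmatrix},\qquad \hat x=Pz+Q\tilde y, \tag{6}$$
where the static injection $\ell=(\ell_{\rm o},\ell_{\rm s})$ acts on the core only. If $k=0$, there is no core and no injection.

The core part $\zeta=(\zeta_{\rm o},\zeta_{\rm s})$ of $\xi-z$ satisfies
$$\dot\zeta\in\mathcal A\zeta+\mathcal Bu+d-\ell(\mathcal C\zeta+\eta'),\qquad |u|\le\Delta,\quad |d|,|\eta'|\le\varepsilon . \tag{7}$$
Here $\Delta$ bounds $U$, the signals $d$ and $\eta'$ are linear in $\eta$, and a constant factor has been absorbed in $\varepsilon$.

### 5.1 Output Injection for the Core

**Lemma 4.** *Consider a core system, a number $\gamma>0$ and integers $r_i\ge n_i$, where $r_i>n_i$ is allowed only for free chains. There are an injection $\ell$ and constants $T,c>0$ with the following properties.*

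*(a) Every solution of (7) is bounded, and $|\zeta_{i,j}(t)|\le c\,(\varepsilon^{(r_i-j+1)/r_i}+\varepsilon^{1+\gamma})$ for $t\ge T$.*

*(b) For $\varepsilon=0$, the term $\ell_{\rm o}$ vanishes along the solution for $t\ge T$. If in addition $\zeta(0)$ is small, it vanishes for all $t\ge0$, and $\zeta_{\rm s}$ is zero after a time that tends to zero with $\zeta(0)$.*

*(c) The same $T$ is achievable for all core systems with the same free chains and sufficiently close matrices $\mathcal A,\mathcal B$.*

*Proof. Step 1: inner injection.* Take $g_i$ and $V_i$ from Lemma 1 for $(n_i,r_i)$, with a common constant $a$. For $\lambda\ge1$, put
$$\zeta_{\rm o}=\lambda^{1/2}\bar\zeta_{\rm o},\qquad \zeta_{i,j}=\lambda^{j-n_i}\bar\zeta_{i,j},\qquad \ell^{\rm in}_{\rm o}=0,\qquad \ell^{\rm in}_{i,j}(v)=\lambda^{j-n_i+1}g_{i,j}(\lambda^{n_i-1}v_i),$$
and consider (7) with $\ell=\ell^{\rm in}$. Let $V_{\rm o}$ be the length of $\bar\zeta_{\rm o}$ in an inner product in which $e^{A_{\rm o}t}$ contracts at some rate $2a_0>0$. Define
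$$W=\max\{1,V_{\rm o},V_1(\bar\zeta_1),\dots,V_k(\bar\zeta_k)\}.$$
By Lemma 1(b), $|\bar\zeta|\le c_1W$ with $c_1$ independent of $\lambda$.

In the time $\lambda t$, the vector $\bar\zeta_i$ obeys the system of Lemma 1(c). The signals $d$ and $\eta'$ contribute perturbations of size at most $\lambda^{n_i}\varepsilon$. The last equation also contains the coupling $\lambda^{-1}(F_{\rm o}\zeta_{\rm o}+F_{\rm s}\zeta_{\rm s}+F_{\rm u}u)_i$. For a constant $c_2$ independent of $\lambda$, this coupling is bounded by $c_2\lambda^{-1/2}W$, and
$$\dot V_{\rm o}\le-2a_0V_{\rm o}+c_2\lambda^{-1/2}(W+\varepsilon).$$

Fix $\lambda\ge a_0/a$ with $c_2\lambda^{-1/2}\le\frac12\min\{a,a_0\}$. Then fix $\varepsilon_1\in(0,1]$ with $\lambda^{n_i}\varepsilon_1\le a/2$ for all $i$. Almost everywhere, $\dot W$ is the derivative of a function attaining the maximum. Hence Lemma 1(c) gives
$$\dot W\le-a_0W\qquad\text{if } W>1\text{ and }\varepsilon\le\varepsilon_1W, \tag{8}$$
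$$\dot V_i\le-\lambda a\qquad\text{if } W=1,\ V_i>0\text{ and }\varepsilon\le\varepsilon_1V_i^{r_i}. \tag{9}$$
For (9), note that the coupling occurs only if $r_i=n_i$. In that case the last equation tolerates perturbations of size $a[V_i]_0=a$.

*Step 2: the linear part.* By Lemma 1(a), there is a matrix $K$ such that $\ell^{\rm in}(v)-Kv$ is bounded. The solutions of $\dot\zeta=(\mathcal A-K\mathcal C)\zeta$ thus solve the system of Step 1 with $u=0$, $\eta'=0$ and a uniformly bounded $d$. By (8), all of them eventually remain in one fixed bounded set. By linearity, $\mathcal A-K\mathcal C$ is Hurwitz.

*Step 3: outer injection.* Apply Lemma 2 to this $K$ and set
$$\ell(v)=\ell^{\rm in}(v)-Kv+M\ell^{\rm out}(v/M). \tag{10}$$
Then $\ell(v)=\ell^{\rm in}(v)$ for $|v|\le M$. Let $c_3$ bound $|\mathcal Bu|+|\ell^{\rm in}(v)-Kv|$. The vector $\zeta/M$ solves the system of Lemma 2 with $\delta=(c_3+\varepsilon)/M$, so it is bounded. Choose $M$ such that $(c_3+1)/M\le\delta_0$ and such that $|\mathcal C\zeta|\le M$ on $\{W\le2\}$.

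*Step 4: estimates.* If $\varepsilon>\varepsilon_1$, Lemma 2 gives $|\zeta|\le c\,\varepsilon^{1+\gamma}$ for $t\ge T_0$.

If $\varepsilon\le\varepsilon_1$, it gives $\ell=\ell^{\rm in}$ along the solution for $t\ge T_0$, and $W(T_0)\le W_0$ with a constant $W_0$. By (8), $W=1$ from the time $T_0+a_0^{-1}\ln W_0$ on. By (9), $V_i\le(\varepsilon/\varepsilon_1)^{1/r_i}$ for
$$t\ge T:=T_0+a_0^{-1}\ln W_0+(\lambda a)^{-1}.$$
With Lemma 1(b), this proves (a) and the first claim of (b).

If $\varepsilon=0$ and $W(0)=1$, the choice of $M$ and (8) give $W\equiv1$ and $\ell=\ell^{\rm in}$ for all $t$. By (9), $\zeta_{\rm s}$ vanishes after the time $\max_iV_i(\bar\zeta_i(0))/(\lambda a)$. This completes (b).

Finally, $a_0$, $c_2$ and $c_3$ can be chosen uniformly near $(\mathcal A,\mathcal B)$, and so can the constants of Lemma 2. The same $\lambda$, $K$, $M$ and $W_0$ then apply, which proves (c). ∎

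### 5.2 Fixed-Time Observer Design for Arbitrary Systems

**Theorem 1.** *Let $\Sigma$ be any plant (1), let $U$ be bounded, and let $0<\gamma<1$. There are a tame time-invariant observer of order $N^\star=\nu+\mu+\chi\le n$ and constants $T,c>0$ such that the following holds for all initial states, all admissible inputs and all noise levels $\varepsilon\ge0$.*

*(i) For $t\ge T$,*
$$|e_{{\rm d},i,j}(t)|\le c\big(\varepsilon^{(q_i-j+1)/q_i}+\varepsilon^{1+\gamma}\big),\qquad |e_{\rm b}(t)|\le c\big(\varepsilon^{1-\gamma}+\varepsilon^{1+\gamma}\big). \tag{11}$$
*In particular, $e(t)\in\mathcal V^*$ for $t\ge T$ if $\varepsilon=0$.*

*(ii) If $(A,C)$ is detectable, then $e$ is bounded.*

*In addition, either one of the following can be achieved.*

*(iii) The time $T$ is any prescribed positive number.*

*(iv) If $\Sigma$ is strongly detectable and $\varepsilon=0$, then $\dot e_{\rm v}=A_{\rm v}e_{\rm v}$ for $t\ge T$, so that $e$ decays exponentially.*

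*Proof.* Use (6) with the injection (10), where $r_i=q_i$ for $i\le\mu$ and $r_{\mu+1}\ge n_{\mu+1}/\gamma$. The right-hand side is definable and upper semicontinuous, with compact convex values. Hence the observer is tame and local solutions exist [18]. They extend to $[0,\infty)$, because $\zeta$ is bounded and the error of $\xi_{\bar{\rm o}}$ obeys a linear equation with matrix $A_{\bar{\rm o}}$ and bounded input. This also proves (ii).

The errors of the omitted chains of length one are components of $-\eta$. Thus (i) follows from Lemmas 3(b) and 4(a). Item (iv) follows from Lemmas 3(c) and 4(b).

For (iii), Lemma 4 is applied in other coordinates. A substitution
$$\xi_{\rm o}\mapsto\xi_{\rm o}-G(\xi_{1,n_1},\dots,\xi_{k,n_k})^\top$$
preserves the form (4), the matrix $F_{\rm o}$ and the free chains. It replaces $A_{\rm o}$ by $A_{\rm o}-GF_{\rm o}$. By the dual Brunovský form, such a substitution and a change of basis make $A_{\rm o}$ a direct sum of shift matrices, with $F_{\rm o}$ acting only on the first state of each block.

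For $\theta\ge1$, use the time $\theta t$ and the scaling
$$\xi_{{\rm o},i,j}=\theta^{j-1}\xi'_{{\rm o},i,j},\qquad \xi_{i,j}=\theta^{j-1-n_i}\xi'_{i,j}.$$
This leaves $A_{\rm o}$, $F_{\rm o}$, $F_{\rm u}$ and the shifts $J_{n_i}$ unchanged, while $E_{\rm o}$, $B_{\rm o}$ and $F_{\rm s}$ become $O(1/\theta)$. A second substitution, independent of $\theta$, makes $A_{\rm o}$ Hurwitz again.

The matrices $(\mathcal A,\mathcal B)$ of the resulting core systems converge to those of a core system as $\theta\to\infty$. By Lemma 4(c), one convergence time $T_\infty$ serves for all large $\theta$. In the original time it equals $T_\infty/\theta$, which is arbitrarily small. The chains have only been rescaled, so (i) and (ii) hold for the injection transformed back. ∎

**Remark 1.** For strongly observable plants, (i) and (iii) give the whole state in prescribed time. For strongly detectable plants, the finite-time convergence of $e_{\rm d}$ proved in [1] becomes fixed-time convergence. In [1], subsystem (a) is estimated without correction, and its arbitrarily large initial error acts as an input on subsystem (d). The outer term in (10) removes the relevant part of this error without additional states.

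### 5.3 Asymptotic Observer Design for Strongly Detectable Systems

**Corollary 1.** *Every strongly detectable plant with bounded $U$ has a tame time-invariant observer of order $\nu+\mu$ for which $e_{\rm d}$ satisfies (11) after a fixed time and $e$ decays exponentially if $\varepsilon=0$.*

*Proof.* Only $\chi=1$ has to be considered. Let $l=n_{\mu+1}$, and let $s^{l-1}+\alpha_1s^{l-2}+\dots+\alpha_{l-1}$ be Hurwitz. The $l-1$ variables $\vartheta_j=\xi_{\mu+1,j+1}-\alpha_j\xi_{\mu+1,1}$ obey $\dot\vartheta_j=\vartheta_{j+1}-\alpha_j\vartheta_1$ up to a linear function of $y$, with $\vartheta_l=0$. Together with $y$, they determine $x_{\rm b}$.

Delete chain $\mu+1$ and use $\xi_{\rm v}=(x_{\rm v},\vartheta)$ in the last step of the proof of Lemma 3. This vector obeys a Hurwitz system driven only by $y$. The proofs of Theorem 1(i) for $e_{\rm d}$ and of Theorem 1(iv) now apply. ∎

## 6 Lower Bounds

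The bounds on the accuracy and on the order both use trajectories that are hard to see at the output.

**Lemma 5.** *Let $\delta\in\mathbb R^{m_{\rm d}}\setminus\{0\}$ and $q=\max\{q_i:\delta_i\ne0\}$. There is an analytic trajectory $(x^\delta,u^\delta)$ with $x^\delta(0)=0$ and $y_0^\delta\equiv0$ such that, as $t\to0$,*
$$y^\delta_{\rm b}=O(t^{q+1}),\qquad x^\delta_{{\rm d},i,j}=\delta_i\frac{t^{q-j+1}}{(q-j+1)!}+O(t^{q+1}).$$
*The first summand is omitted if $\delta_i=0$. Scaling $\delta$ scales the trajectory.*

*Proof.* Apply $u_{\rm c}=0$, $u_0=-C_0x$ and $u_{{\rm d},i}=-(Fx)_i+\delta_it^{q-q_i}/(q-q_i)!$. Without the output injections in (3), the solution would consist of the stated monomials, with $x_{\rm v}=0$ and $x_{\rm b}=0$. Its output is $O(t^q)$. The deviation from it therefore solves a linear equation with zero initial value and forcing $O(t^q)$. ∎

### 6.1 Accuracy

The following indistinguishability argument is well known for differentiators, see [17].

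**Proposition 2.** *Fix $t>0$ and any rule that computes $\hat x(t)$ from $\tilde y|_{[0,t]}$. Even without noise, the rule cannot recover, for all trajectories, a linear functional that is nonzero on $\mathcal V^*$. For small $\varepsilon$, the worst-case values of $|e_{{\rm d},i,j}(t)|$ and of each component of $e_{\rm b}(t)$ are at least positive multiples of $\varepsilon^{(q_i-j+1)/q_i}$ and $\varepsilon$, respectively.*

*Proof.* Two trajectories whose outputs differ by at most $\varepsilon$ can produce the same measurement. For one of them, the error is at least half the difference of the states.

Take a trajectory with a constant input in the interior of $U$. For the first claim, add a small zero-output trajectory with $\dot x_{\rm v}=A_{\rm v}x_{\rm v}$. For $e_{{\rm d},i,j}$, add the trajectory of Lemma 5, where $\delta$ is a small multiple of the $i$-th unit vector, started at the time $t-\varepsilon^{1/q_i}$. For $e_{\rm b}$, displace the initial state in a suitable direction by a small multiple of $\varepsilon$. ∎

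### 6.2 Order

**Definition 2.** An observer is *exact* if for every $x_0$ there are $z_0$ and $t_0$ such that all noise-free solutions starting from $(x_0,z_0)$ satisfy $e(t)=0$ for $t\ge t_0$. With these $z_0$ and $t_0$, an exact observer

* is *accurate* if, for every $x_0$ and $i\le\mu$, the supremum of $|e_{{\rm d},i,q_i}(t)|$ over $t\ge t_0$ and all solutions from $(x_0,z_0)$ with noise level $\varepsilon$ is $o(\varepsilon^{1/(q_i+1)})$ as $\varepsilon\to0$;
* *settles continuously* if, for every noise-free solution from $(x_0,z_0)$, every $t_*>t_0$ and every $\tau>0$, all noise-free solutions that start at time $t_*$ from $z(t_*)$ and a plant state sufficiently close to $x(t_*)$ satisfy $e_{\rm b}(t_*+\tau)=0$.

Every finite-time observer is exact, and so is every observer whose error stays zero after a correct initialization. The accuracy requirement is weaker than the rate $\varepsilon^{1/q_i}$ in (11). The last property says that the settling time of $e_{\rm b}$ tends to zero with the initial error.

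**Theorem 2.** *Let $\Sigma$ be strongly detectable, and consider a tame exact observer of order $N$.*

*(i) If it is accurate, then $N\ge\nu+\mu$.*

*(ii) If it is accurate and settles continuously, then $N\ge\nu+\mu+\chi$.*

*(iii) If $p=m$, then $N\ge\nu+\mu=N^\star$ without further assumptions.*

*All three bounds are attained by time-invariant observers.*

*Proof.* The observers of Corollary 1 and Theorem 1(iv) attain the bounds. With $z_0=\xi(0)$ and $t_0=T$, they are exact by Lemma 4(b) and accurate by (11). The second one settles continuously, again by Lemma 4(b).

For the lower bounds, a smooth manifold is found on which the observer can follow the plant. If $N$ is too small, this manifold also carries motions with a wrong estimate.

*Step 1: nominal solutions.* Fix $u^\circ$ in the interior of $U$. For each $x_0$, apply $u^\circ$ up to an integer time $t_1>t_0$. On an interval $I=[t_1,t_1+1/j]$, then apply $u_{\rm d}=u^\circ_{\rm d}$ and $u_0=\bar y_0-C_0x$. The rational vector $\bar y_0$ and the integer $j$ are chosen such that $u$ stays in the interior of $U$. Select one noise-free observer solution from $z_0$.

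There are only countably many triples $(t_1,j,\bar y_0)$. Hence one triple is shared by a set $\Omega$ of initial states that is not Lebesgue null. On $I$, one has $y_0=\bar y_0$ and $\dot x=f(x)$ with a fixed affine map $f$. For each $t\in I$, the state $x(t)$ is an invertible affine function of $x_0$.

The constant $y_0$ is suppressed from now on, so that $y=(y_{\rm d},y_{\rm b})=\bar Cx$. The curves $w(t)=(t,z(t),y(t))$ satisfy $h(w(t))=x(t)$ on $I$.

*Step 2: a smooth manifold.* Call a bounded definable set $Z$ *large* if the set of $x_0\in\Omega$ whose curve spends a set of times of positive measure in $Z$ is not null. Some box is large. If a finite union is large, then so is one of its members.

A large set has dimension at least $n+1$. Otherwise its image under $w\mapsto(t,h(w))$ is a Borel null set in $\mathbb R^{n+1}$ by (O1). By Fubini's theorem, $(t,x(t))$ then lies in this image for a null set of times, for almost every $x_0$.

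Take a large set $Z$ of least dimension, and let $\varkappa=n+3$. By (O1), (O3) and minimality, $Z$ may be assumed to be a $C^\varkappa$ manifold on which $h$ is $C^\varkappa$. Let $Z_0$ consist of those $w=(t,z,y)\in Z$ with $\bar Ch(w)=y$ for which there is a tangent vector
$$X=(1,X_z,X_y)\in T_wZ,\qquad X_z\in\Phi(w),\qquad dh(w)X=f(h(w)). \tag{12}$$
This set is definable. At almost every time at which a nominal curve lies in $Z$, it is differentiable and that time is not isolated among such times. Its velocity is then tangent to $Z$ and satisfies (12). Thus $Z_0$ is large.

By (O2), select $X(w)$ definably. By (O3) and minimality, there is a large set $Z_1\subset Z_0$, open in $Z$, on which $X$ is $C^\varkappa$ and the projection $w\mapsto(t,z)$ has locally constant rank. Choose a point $w_*=w(t_*)\in Z_1$ of a nominal curve, with $t_*$ interior to $I$. Near $w_*$, the spaces
$$\mathcal E(w)=\{Y\in T_wZ_1:\ Y=(0,0,Y_{\rm d},Y_{\rm b})\}$$
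form a $C^{\varkappa-1}$ bundle, and
$$\dim\mathcal E(w_*)\ge(n+1)-(N+1)=n-N. \tag{13}$$

By (12), every curve in $Z_1$ with $\dot w\in X(w)+\mathcal E(w)$ is a solution of the observer for the measurement $y(t)$. Let $w^\circ$ be the integral curve of $X$ through $w_*$, on a short interval $[t_*,t_*+\tau]\subset I$. Then $x^\circ=h(w^\circ)$ is the nominal plant trajectory. Write $s=t-t_*$.

*Step 3: proof of (i).* The claim is
$$Y\in\mathcal E(w_*),\ Y_{\rm b}=0\quad\Longrightarrow\quad Y_{{\rm d},i}=0\ \text{ for all } i\le\mu. \tag{14}$$
Suppose that it fails, and put $\delta=Y_{\rm d}$. Then $q=\max\{q_i:\delta_i\neq0\}\ge2$. Let $i$ attain this maximum. Scale $Y$ so that it is small, extend it to a local section $Y(w)$ of $\mathcal E$, and solve
$$\dot w=X(w)+\frac{s^{q-1}}{(q-1)!}Y(w),\qquad w(t_*)=w_* . \tag{15}$$
Gronwall's inequality gives $w-w^\circ=O(s^q)$, and one integration gives $w-w^\circ=\frac{s^q}{q!}Y(w_*)+O(s^{q+1})$. Hence
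$$y=\bar Cx^\circ+\frac{s^q}{q!}(\delta,0)+O(s^{q+1}),\qquad \hat x=x^\circ+O(s^q).$$

Let the plant follow $x^\circ+x^\delta(s)$ after $t_*$. Its input is admissible for small $\delta$ and $s$, and $y_0$ is unchanged. By Lemma 5, its output differs from $y$ by $O(s^{q+1})$. This gives a solution from $(x_0,z_0)$ on $[0,t_*+s]$ with noise level $O(s^{q+1})$ and
$$e_{{\rm d},i,q}(t_*+s)=\delta_is+O(s^2).$$
Accuracy requires this error to be $o(s)$, which is a contradiction.

By (14), the projection of $\mathcal E(w_*)$ onto the components $Y_{\rm b}$ and $Y_{{\rm d},i}$, $i>\mu$, is injective. Together with (13), this gives $n-N\le p_{\rm b}+m_{\rm d}-\mu$, which is (i).

*Step 4: inversion.* Suppose that $y_{\rm d}$ and $x_{\rm b}$ are $C^n$ on $[t_*,t_*+\tau]$ and satisfy the equations of subsystem (b). Let $x_{\rm v}$ solve its equation in (3) with the initial value $x^\circ_{\rm v}(t_*)$. Put $x_{{\rm d},i,1}=y_{{\rm d},i}$, and solve the equations of subsystem (d) successively for its other states and then for $u_{\rm d}$. Finally, put $u_0=\bar y_0-C_0x$.

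The result is a plant trajectory. If $(y_{\rm d},x_{\rm b})$ tends to its nominal value in $C^n$, then $(x,u)$ tends to its nominal value uniformly. In particular, $u$ is eventually admissible.

*Step 5: proof of (ii).* Suppose that $\chi=1$ and $N=\nu+\mu$. By (13), the projection in Step 3 is then bijective. Near $w_*$, there are thus linear maps $\Lambda(w):\mathbb R^{p_{\rm b}}\to\mathcal E(w)$ of class $C^{\varkappa-1}$ with $(\Lambda(w)v)_{\rm b}=v$.

Write $y_{\rm b}=C_{\rm b}x_{\rm b}$, and let $h_{\rm b}$ be the (b)-component of $h$. Since $\chi=1$, there are arbitrarily small $\beta_0\in\ker C_{\rm b}\setminus\{0\}$. Solve
$$\dot w=X(w)+\Lambda(w)C_{\rm b}J_{\rm b}\beta,\qquad \dot\beta=J_{\rm b}\beta-dh_{\rm b}(w)\Lambda(w)C_{\rm b}J_{\rm b}\beta$$
from $(w_*,\beta_0)$. For small $\beta_0$, the solution exists on $[t_*,t_*+\tau]$. It tends to $(w^\circ,0)$ in $C^n$ as $\beta_0\to0$.

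Differentiating $C_{\rm b}h_{\rm b}(w)=y_{\rm b}$ shows that $C_{\rm b}\,dh_{\rm b}\,\Lambda$ is the identity. Hence $C_{\rm b}\beta\equiv0$. By (12), the function $x_{\rm b}=h_{\rm b}(w)+\beta$ therefore satisfies the equations of subsystem (b) for the output component $y(t)$ of $w$.

Step 4 completes it to an admissible plant trajectory with exactly this output, which starts arbitrarily close to $x^\circ(t_*)$. Its error is $e_{\rm b}=\beta$. As a nontrivial solution of a linear homogeneous equation, $\beta$ does not vanish at $t_*+\tau$. The observer thus does not settle continuously.

*Step 6: proof of (iii).* If $p=m$, subsystem (b) is absent and $\chi=0$. For any $Y\in\mathcal E(w_*)$, solve (15) with the factor $\sigma s^n$ in place of $s^{q-1}/(q-1)!$. The resulting $y$ has the same derivatives at $t_*$ as the nominal output up to order $n$, and tends to it in $C^n$ as $\sigma\to0$.

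For small $\sigma>0$, Step 4 shows that $y$ is the output of an admissible trajectory $x$ starting from $x^\circ(t_*)$. Exactness gives $x=h(w)$. For $i\le\mu$, the input $u_{\rm d}$ does not enter $\dot y_{{\rm d},i}$, so that $\dot y_{{\rm d},i}=(\bar Cf(h(w)))_i$. The equation for $w$ gives the same expression plus $\sigma s^nY_{{\rm d},i}(w)$. Hence (14) holds, and the count in Step 3 applies. ∎

**Remark 2.** If $\chi=1$, a bound $|e_{\rm b}|\le c\,\varepsilon$ is incompatible with continuous settling. To see this, take a constant interior input and displace a state $x_{{\rm b},i,2}$ by a small $\rho$ at time $t_*$, adjusting $u_0$ so that $y_0$ is unchanged. After the time $\tau$, the observer reports the displaced $x_{\rm b}$. For the undisplaced plant, this is an error of order $\rho$ caused by noise of level $O(\rho\tau)$, and $\tau$ is arbitrarily small.

### 6.3 Summary of the Results

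The table compares the proved guarantees for plants that violate the matching condition.

| Plant | Framework of [1] | This paper |
|---|---|---|
| strongly observable | order $n$; $x$ in fixed time | order $N^\star$; $x$ in prescribed time |
| strongly detectable | order $n$; $x_{\rm d}$ in finite time, $x$ asymptotically | order $\nu+\mu$; $x_{\rm d}$ in fixed time, $x$ exponentially. With order $N^\star$, also $x_{\rm b}$ in fixed time |
| arbitrary | not covered | order $N^\star$; $x$ modulo $\mathcal V^*$ in prescribed time |

## 7 Examples

**The plant of [1].** The example in [1, Section 6] has $n=8$, $p=3$, $D=0$, $(q_1,q_2)=(3,2)$ and $l_1=2$. Thus $\nu=5$, $\mu=2$ and $\chi=1$. Seven states suffice for exponential convergence with $x_{\rm d}$ recovered in fixed time. Eight states recover $x_{\rm b}$ in fixed time as well. Both orders are minimal in the sense of Theorem 2.

**A nonminimum phase plant.** The transfer function $(s-1)/s^3$ has the realization
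$$\dot x_{\rm v}=x_{\rm v}+y,\qquad \dot x_1=x_2,\qquad \dot x_2=-x_{\rm v}-x_2-y+u,\qquad y=x_1 .$$
It is not strongly detectable. With $\xi_{\rm o}=x_{\rm v}+2x_2$, it becomes the core system
$$\dot\xi_{\rm o}=-\xi_{\rm o}-y+2u,\qquad \dot x_1=x_2,\qquad \dot x_2=-\xi_{\rm o}+x_2-y+u .$$
An observer of order three recovers $x_1$ and $x_2$ in prescribed time and keeps the error of $x_{\rm v}$ bounded.

**Order versus accuracy.** Let $\ddot y_{\rm d}=u$ and $\ddot y_i=-\omega_i^2y_i$ for $i=1,\dots,k$, with all positions measured. Here $n=2k+2$, whereas $N^\star=k+3$. The chain (5) is
$$(y_1,\ \dot y_1+y_2,\ \dots,\ \dot y_{k-1}+y_k,\ \dot y_k).$$
Replacing its last entry by the two entries $\dot y_k+y_{\rm d}$ and $\dot y_{\rm d}$ turns the whole plant into a core system with a single chain of length $k+2$. Lemma 4 then gives an exact, continuously settling observer of order $N^\star-1$. Its error in $\dot y_{\rm d}$ is $O(\varepsilon^{1/(k+2)})$. For $k=1$, this is $O(\varepsilon^{1/(q_1+1)})$. Hence Theorem 2(ii) becomes false if $o$ is replaced by $O$ in Definition 2.

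## 8 Discussion and Outlook

With a known input bound, fixed-time estimation modulo $\mathcal V^*$ needs no structural assumption and at most $N^\star$ states. For strongly detectable plants and tame, exact, accurate observers, each infinite zero of order at least two costs exactly one state beyond the Luenberger order. Continuous settling of all of subsystem (b) costs at most one more.

Several questions remain open. For plants that are strongly detectable but not strongly observable, Theorem 1 does not provide a prescribed time and exponential decay of $e_{\rm v}$ simultaneously. For plants with more outputs than inputs, the least order without an accuracy requirement is not determined here. Finally, the gains obtained from the proofs are conservative, and their tuning and discretization have not been studied.

## References

1. Tranninger M, Niederwieser H, Seeber R, Horn M. Unknown input observer design for linear time-invariant systems – a unifying framework. arXiv:2111.14404, 2021.
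2. Hautus M. Strong detectability and observers. *Linear Algebra Appl.* 1983; 50: 353–368.
3. Luenberger DG. Observers for multivariable systems. *IEEE Trans. Autom. Control* 1966; 11: 190–197.
4. Kudva P, Viswanadham N, Ramakrishna A. Observers for linear systems with unknown inputs. *IEEE Trans. Autom. Control* 1980; 25: 113–115.
5. Levant A. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 2003; 76: 924–941.
6. Bejarano FJ, Fridman L, Poznyak A. Unknown input and state estimation for unobservable systems. *SIAM J. Control Optim.* 2009; 48: 1155–1178.
7. Fridman L, Davila J, Levant A. High-order sliding-mode observation for linear systems with unknown inputs. *Nonlinear Anal. Hybrid Syst.* 2011; 5: 189–205.
8. Niederwieser H, Tranninger M, Seeber R, Reichhartinger M. Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form. arXiv:2107.12846, 2021.
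9. Sannuti P, Saberi A. Special coordinate basis for multivariable linear systems – finite and infinite zero structure, squaring down and decoupling. *Int. J. Control* 1987; 45: 1655–1704.
10. Chen BM, Lin Z, Shamash Y. *Linear Systems Theory.* Birkhäuser; 2004.
11. Moreno JA. Arbitrary order fixed-time differentiators. arXiv:2011.02012, 2020.
12. Meléndez Pérez R. *Bl-homogeneous sliding-mode observers design for MIMO linear systems.* Master's thesis, UNAM; 2022.
13. Lopez-Ramirez F, Polyakov A, Efimov D, Perruquetti W. Finite-time and fixed-time observer design: implicit Lyapunov function approach. *Automatica* 2018; 87: 52–60.
14. Lv Y, Li Z, Duan Z. Minimal-order appointed-time unknown input observers: design and applications. arXiv:2210.02700, 2022.
15. Darouach M. Strong functional observability and strong functional detectability: applications to functional observer design for systems with unknown inputs. arXiv:2611.27296, 2026.
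16. Fernando T. Complete characterization of minimum-order functional observers from Darouach to Luenberger. arXiv:2609.37992, 2026.
17. Seeber R, Haimovich H. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564, 2026.
18. Filippov AF. *Differential Equations with Discontinuous Righthand Sides.* Springer; 1988.
19. van den Dries L, Miller C. Geometric categories and o-minimal structures. *Duke Math. J.* 1996; 84: 497–540.
20. Levant A, Livne M. Globally convergent differentiators with variable gains. *Int. J. Control* 2018; 91: 1994–2008.
21. Andrieu V, Praly L, Astolfi A. Homogeneous approximation, recursive observer design, and output feedback. *SIAM J. Control Optim.* 2008; 47: 1814–1850.
22. Zhou B, Duan G, Lin Z. A parametric Lyapunov equation approach to the design of low gain feedback. *IEEE Trans. Autom. Control* 2008; 53: 1548–1554.
23. Heymann M. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Autom. Control* 1968; 13: 748–749.

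## Appendix A: Proof of Lemma 1

Let $\alpha=(r-1)/r$ and $\psi_r(v)=\operatorname{sign}(v)\max\{|v|^\alpha,|v|\}$, with $\psi_1(0)=[-1,1]$. For $\rho,v>0$ and $\theta\ge1$,
$$\psi_r([\rho]_r)=[\rho]_{r-1},\qquad \theta^\alpha\psi_r(v)\le\psi_r(\theta v)\le\theta\psi_r(v). \tag{A1}$$
Moreover, for a positive absolutely continuous function $\rho$ and a constant $a'>0$,
$$\tfrac{d}{dt}[\rho]_r\le-a'[\rho]_{r-1}\quad\Longrightarrow\quad\dot\rho\le-\tfrac{a'}{r}[\rho]_0 . \tag{A2}$$
The proof is by induction on $q$. In each step, $g_1(v)=\psi_r(\lambda v)$ for some $\lambda\ge1$.

For $q=1$, take $g=\psi_r$ and define $V$ by $[V]_r=|\zeta|$. If $|\eta|\le[V]_r/2$ and $|d|\le[V]_{r-1}/4$, then (A1) gives $\frac{d}{dt}|\zeta|\le-[V]_{r-1}/4$. Now apply (A2).

Let $q\ge2$, so that $\alpha\ge1/2$ and $\psi=\psi_r$ has a Lipschitz inverse. Let $\tilde g,\tilde V,\tilde a$ and $\tilde c\ge1$ belong to $(q-1,r-1)$. Choose $\sigma\in(0,\frac12]$ with $3(2\sigma)^\alpha\le\tilde a$, and put
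$$g(v)=\big(\psi(\lambda v),\ \tilde g(\psi(\lambda v))\big),\qquad \varphi=\psi^{-1}(\zeta_2),\qquad s=\lambda\zeta_1-\varphi .$$
Define $V_1$ by $\sigma[V_1]_r=|s|$, and let $V=\max\{V_1,\tilde V(\zeta_2,\dots,\zeta_q)\}$. By (A1), $|\varphi|\le\tilde c^2[V]_r$. Thus (a) and (b) hold with $c=\tilde c^2+1$.

The states $\zeta_2,\dots,\zeta_q$ obey the shorter system with the noise
$$\tilde\eta=\psi(\varphi+s+\lambda\eta)-\psi(\varphi),$$
and $\dot\zeta_1=-\tilde\eta+d_1$. Assume the bounds in (c) with $a\le\min\{\tilde a,\sigma/(2\lambda)\}$. Then $|s+\lambda\eta|\le2\sigma[V]_r$. Since $|\psi(v+v')-\psi(v)|\le3\psi(|v'|)$, (A1) gives $|\tilde\eta|\le\tilde a[V]_{r-1}$. At times with $V=\tilde V$, the induction hypothesis therefore yields $\dot V\le-\tilde a[V]_0$.

It remains to treat the times with $V=V_1$. For $|v|\le c[V]_r$, wherever $\psi$ is differentiable,
$$\psi'(v)\ge\alpha\frac{\psi(|v|)}{|v|}\ge\beta\frac{[V]_{r-1}}{[V]_r},\qquad\beta=\frac\alpha c. \tag{A3}$$
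The number $s+\lambda\eta$ has the sign of $s$ and modulus at least $\sigma[V]_r/2$. Hence $\operatorname{sign}(s)\,\tilde\eta\ge\frac12\beta\sigma[V]_{r-1}$.

The equation for $\zeta_2$ and (A1) give $|\dot\zeta_2|\le c'[V]_{r-2}$, with $c'$ independent of $\lambda$. By (A3) and the identity $[V]_r[V]_{r-2}=[V]_{r-1}^2$, it follows that $|\dot\varphi|\le(c'/\beta)[V]_{r-1}$. If also $a\le\beta\sigma/4$, then
$$\tfrac{d}{dt}|s|\le\Big(-\frac{\lambda\beta\sigma}{4}+\frac{c'}{\beta}\Big)[V]_{r-1}.$$
Choose $\lambda$ such that the bracket is at most $-\sigma$. By (A2), $\dot V\le-[V]_0/r$. Thus (c) holds with $a=\min\{\tilde a,\sigma/(2\lambda),\beta\sigma/4,1/r\}$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: a family of gains.* Gains $K_s$ and norms $|x|_s=(x^\top Q_sx)^{1/2}$ are constructed for $s\in\mathbb R$. They are continuous and piecewise smooth in $s$, with $K_s=K$ and $Q_s=Q_0$ for $s\le0$. With $\omega(s)=\max\{1,e^s\}$ and a constant $b\ge1$, they satisfy
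$$\begin{gathered}
x^\top Q_s(\mathcal A-K_s\mathcal C)x\le-\frac{\omega}{b}|x|_s^2,\qquad |\mathcal Cx|\le b|x|_s,\qquad |x|_s\le b|x|,\\
|K_sv|_s+|\partial_sK_s\,v|_s\le b\,\omega|v|,\qquad \big|\partial_s\ln|x|_s\big|\le b .
\end{gathered}\tag{B1}$$

Let $n'$ be the size of $\mathcal A$ and $\theta_0=2\|\mathcal A\|+2$. For $\theta\ge\theta_0$, put $\mathcal A_\theta=\mathcal A+\theta I$ and
$$\Pi=\int_0^\infty e^{-\mathcal A_\theta^\top t}\,\mathcal C^\top\mathcal C\,e^{-\mathcal A_\theta t}\,dt .$$
Then $0\prec\theta\Pi\preceq\|\mathcal C\|^2I$ and $\mathcal A_\theta^\top\Pi+\Pi\mathcal A_\theta=\mathcal C^\top\mathcal C$. Hence $\operatorname{tr}(\Pi^{-1}\mathcal C^\top\mathcal C)=2\operatorname{tr}\mathcal A_\theta\le3n'\theta$, which implies
$$\mathcal C^\top\mathcal C\preceq3n'\theta\,\Pi,\qquad \mathcal C\Pi^{-1}\mathcal C^\top\preceq3n'\theta I. \tag{B2}$$

The matrix $L=\theta^{-1}\Pi^{1/2}\mathcal A_\theta\Pi^{-1/2}$ has its eigenvalues within distance $1/2$ of $1$, and $\|L+L^\top\|\le3n'$. The off-diagonal entries of its Schur form are thus bounded by $3n'$. By compactness, $2\int_0^\infty\|e^{-Lt}\|^2dt\le c_4$, where $c_4$ depends only on $n'$. Differentiating the Lyapunov equation now gives
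$$0\preceq-\partial_\theta\Pi=2\int_0^\infty e^{-\mathcal A_\theta^\top t}\,\Pi\,e^{-\mathcal A_\theta t}\,dt\preceq\frac{c_4}{\theta}\Pi. \tag{B3}$$

For $s\ge1$, set $\theta=\theta_0e^{s-1}$, $Q_s=\theta\Pi$ and $K_s=\Pi^{-1}\mathcal C^\top$. The Lyapunov equation gives $x^\top Q_s(\mathcal A-K_s\mathcal C)x\le-\theta|x|_s^2$. The other inequalities in (B1) follow from the bound on $\theta\Pi$, from (B2) and (B3), and from $\partial_sK_s=-\theta\Pi^{-1}(\partial_\theta\Pi)K_s$.

Let $Q_0$ be a strict Lyapunov matrix for $\mathcal A-K\mathcal C$. On $[0,1]$, interpolate $Q_s$ and $Q_sK_s$ linearly. The strict Lyapunov inequality is linear in this pair and is preserved. Compactness gives (B1) on $[0,1]$, and hence for all $s$. The numbers $\theta_0$ and $b$ and the matrix $Q_0$ can be chosen uniformly near $\mathcal A$.

*Step 2: the injection.* Put $\ell^{\rm out}(v)=K_{\kappa\ln|v|}\,v$ and $\ell^{\rm out}(0)=0$, where $0<\kappa\le\min\{\frac1{2(b+1)},\frac\gamma b\}$. This map is continuous and equals $Kv$ for $|v|\le1$. It is definable, because $\Pi$ is rational in $\theta$.

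Let $\rho>0$, $s=\kappa\ln\rho$ and $\upsilon=|v|/\rho\in(0,3b]$. By (B1), $|\partial_{s'}K_{s'}v|_s\le b\,\omega(s)e^{(b+1)|s'-s|}|v|$. Integration from $s$ to $\kappa\ln|v|$ gives
$$|\ell^{\rm out}(v)-K_sv|_s\le\kappa b\,\omega(s)\rho\;\upsilon|\ln\upsilon|\max\{\upsilon,1/\upsilon\}^{1/2}\le\frac{\omega(s)\rho}{4b}. \tag{B4}$$
The last inequality holds once $\kappa$ is small in terms of $b$, since the function of $\upsilon$ is bounded on $(0,3b]$.

*Step 3: comparison.* Let $\rho_*=\max\{1/(2b),8b^2\delta\}$. Start from $\rho(0)=\max\{\rho_*,b|\zeta(0)|\}$, let
$$\dot\rho=-\frac{\max\{1,\rho^\kappa\}}{4b}\,\rho$$
until $\rho$ reaches $\rho_*$, and keep $\rho$ constant afterwards. This takes at most the time $T_0=4b(1/\kappa+\ln(2b))$.

With $s=\kappa\ln\rho$, the ratio $\Gamma=|\zeta|_s/\rho$ is initially at most one. Write the system as
$$\dot\zeta=(\mathcal A-K_s\mathcal C)\zeta+(d-K_s\eta)-(\ell^{\rm out}(v)-K_sv),\qquad v=\mathcal C\zeta+\eta .$$
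Whenever $1\le\Gamma\le2$, one has $|v|\le3b\rho$ and $|d-K_s\eta|_s\le2b\,\omega\delta\le\omega\rho/(4b)$. Therefore (B1) and (B4) give
$$\frac{d}{dt}\ln\Gamma\le-\frac\omega b+\frac\omega{2b}+(1+\kappa b)\frac{|\dot\rho|}{\rho}\le0 .$$
Thus $\Gamma\le1$ for all $t$, and $\zeta$ is bounded.

For $t\ge T_0$, the last inequality in (B1) yields $|\zeta|_0\le\max\{1,\rho_*\}^{\kappa b}\rho_*$. Since $\kappa b\le\gamma$, this is the first estimate. If $\delta\le\delta_0:=1/(16b^3)$, then $\rho_*=1/(2b)$ and $|\mathcal C\zeta+\eta|\le\frac12+\delta\le1$. ∎
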